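# Gated Orth-Dion: Removing the Spectral Assumptions from Distributed Low-Rank Spectral Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Orth-Dion approximates rank-$r$ spectral descent by one warm-started power step per update. Its convergence theorem (Nakamori et al., 2026) states the rate $\sqrt{2\Delta L_r/T}+O(1/T)$ in the Ky Fan norm, where $\Delta$ is the initial suboptimality and $L_r$ is the curvature along rank-$r$ directions. The analysis needs every gradient to have a spectral gap, a small tail and a bounded condition number, and it needs subspace tracking to contract. We remove all of these assumptions. We test each Orth-Dion direction with one scalar inequality and restart the power iteration at random when the test fails. Under smoothness alone, this method makes at most $T$ updates, and its last iterate has gradient norm at most $\sqrt{2\Delta L_r/T}$. Counting every power step, it reaches accuracy $\varepsilon$ in $O(\Delta L_r\varepsilon^{-2}\log(en/r))$ rounds of Dion's communication cost, where $n$ is the smaller dimension. This is nearly optimal. For large $n$, every method that makes rank-$r$ updates from linear sketches of its gradients needs $\Omega(\Delta L_r\varepsilon^{-2}\log n/\log\log n)$ rounds, even if each sketch holds $n^{3/2}$ numbers. A stochastic variant has the same round complexity and optimal sample complexity.

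## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum, which is costly when the matrix is spread over many devices. Dion (Ahn et al., 2025) communicates only two rank-$r$ factors, obtained from a single power step. Nakamori et al. (2026) observed that Dion's column normalization can inflate the norm of the update by up to $\sqrt r$. Their method, Orth-Dion, removes the inflation with a QR factorization, and their main theorem states that it matches exact rank-$r$ spectral descent.

That theorem applies while the gradient is close to a well-conditioned matrix of rank $r$. Such a regime cannot last. A gap $\Delta_{\rm gap}$ after the $r$-th singular value keeps the Ky Fan norm above $r\Delta_{\rm gap}$, so the hypothesis fails near every stationary point. The theorem therefore leaves open how fast low-rank communication can find a stationary point of a function that is merely smooth.

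We answer this question up to a factor $\log\log n$. Orth-Dion itself can stall on a strongly convex quadratic, so it has to be modified. We keep its step whenever that step gives enough descent, and otherwise run power iteration from a random start. The restarts cost a logarithmic factor in communication. Our lower bound shows that warm starts, error feedback and any other linear use of past gradients cannot amortize this factor away.

**Contributions.** We (i) prove the rate $\sqrt{2\Delta L_r/T}$ for a gated form of Orth-Dion, with no remainder, no spectral assumption and any error-feedback coefficient; (ii) bound its total communication through a gap-free Ky Fan estimate for power iteration that depends only on $n/r$ and needs no oversampling; (iii) prove a nearly matching lower bound for all linear sketching methods with rank-$r$ updates; and (iv) treat stochastic gradients, which Nakamori et al. leave open.

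## 2 Background: Rank-Constrained Descent and Its Cost

**Norms.** Let $f:\mathbb R^{m\times n}\to\mathbb R$ be differentiable. After transposing if needed, $r\le n\le m$. The Ky Fan norm and its dual are
$$\|G\|_{{\rm KF},r}=\sum_{i\le r}\sigma_i(G),\qquad \|E\|_{(r)}=\max\{\|E\|_{\rm op},\ \|E\|_*/r\}.$$
A *frame* is a matrix with orthonormal columns. If $U$ and $V$ are frames with $r$ columns, then $\|UV^\top\|_{(r)}=1$ and $\|UV^\top\|_F=\sqrt r$. We write $G_t=\nabla f(X_t)$.

**Orth-Dion.** Let $\operatorname{orth}$ return the Q factor of a thin QR factorization whose triangular factor has nonnegative diagonal. One step is
$$
\begin{aligned}
&M_t=G_t+R_t,\qquad U_t=\operatorname{orth}(M_tV_{t-1}),\qquad V_t=\operatorname{orth}(M_t^\top U_t),\\
&D_t=U_tV_t^\top,\qquad R_{t+1}=\beta(I-U_tU_t^\top)M_t,
\end{aligned}\tag{1}
$$
followed by $X_{t+1}=X_t-\eta D_t$.

**Communication.** A *round* is one power step: two products with rank-$r$ frames and at most one scalar reduction. It communicates $O((m+n)r)$ numbers and takes $O(mnr)$ operations. An *update* is a change of $X$, after which a new gradient is needed. We count both.

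**Assumptions.** We assume $f(X_0)-\inf f\le\Delta$, with $\Delta>0$, and

**(A)** $\ f(X+E)\le f(X)+\langle\nabla f(X),E\rangle+\frac{L_r}{2}\|E\|_{(r)}^2$ whenever $\operatorname{rank}E\le r$.

Theorem 5.1 of Nakamori et al. also assumes a spectral gap (B′), bounded and well-conditioned gradients (C′), a contraction condition $\rho'<1$, and $\beta=1$. Its proof further uses an $L_F$-Lipschitz gradient in Frobenius norm (A′) and a tail bound $\sigma_{r+1}(G_t)=O(\eta)$ (B″).

**One-step descent.** For $D=UV^\top$ as above, (A) gives
$$f(X-\eta D)\le f(X)-\eta\langle\nabla f(X),D\rangle+\tfrac12L_r\eta^2.\tag{2}$$

## 3 The Warm-Start Trap

A warm-started power iteration cannot leave an invariant subspace, however much gradient mass accumulates outside it.

**Proposition 3.1 (Stalling).** Split $X\in\mathbb R^{2r\times2r}$ into $r\times r$ blocks, and consider the strongly convex quadratic
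$$f(X)=\tfrac12\|X\|_F^2+\tfrac12\langle X_{11},X_{22}\rangle-\operatorname{tr}X_{11}.$$
Run Orth-Dion from $X_0=R_0=0$, with any $\beta$ and any $\eta>0$ such that $1/\eta$ is not an integer. For almost every frame $V_{-1}$, we have $\|G_t\|_{{\rm KF},r}\ge r/3$ for all $t$.

The proof is in Appendix A. Xie et al. (2025) found this locking mechanism for PowerSGD with a noisy oracle. Here it occurs with exact gradients.

## 4 Gated Orth-Dion: Testing the Direction

For a thin SVD $W=P\Sigma O^\top$, let $\operatorname{polar}(W)=PO^\top$. A *repair round* on a matrix $G$ is
$$U\leftarrow\operatorname{orth}(GV),\qquad V\leftarrow\operatorname{polar}(G^\top U).\tag{3}$$
Like QR, the polar factor of an $n\times r$ matrix costs $O(nr^2)$.

**Algorithm 1 (Gated Orth-Dion, one update).** The parameters are $\eta$, $\beta$ and a threshold $\theta$.

1. Compute $D_t,V_t,R_{t+1}$ by (1).
2. If $\langle G_t,D_t\rangle<\theta$, draw a fresh uniformly random frame $V\in\mathbb R^{n\times r}$. Repeat (3) on $G_t$ until $\langle G_t,UV^\top\rangle\ge\theta$. Then set $D_t=UV^\top$, $V_t=V$ and $R_{t+1}=0$.
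3. Set $X_{t+1}=X_t-\eta D_t$.

If a repair never ends, $X_t$ is the last iterate. A finite stopping rule is given in Section 5.2.

## 5 Convergence Theory

### 5.1 Power Iteration Without a Gap

Without a gap, the top singular subspace need not be well defined. We therefore track how $G$ expands volumes. Put
$$\bar\Gamma=9\,(n/r)^{1/4}.$$

**Lemma 5.1 (Gap-free Ky Fan bound).** Fix any $G\in\mathbb R^{m\times n}$. Start (3) from a uniformly random frame, and let $s_k=\langle G,UV^\top\rangle$ after $k$ rounds.

(a) There is a random variable $\Gamma\ge1$ with $\mathbb E\Gamma\le\bar\Gamma$ such that, almost surely,
$$s_k\ge\Gamma^{-1/k}\,\|G\|_{{\rm KF},r}\qquad\text{for all }k\ge1.$$

(b) If $G\ne0$, there is a random variable $\Lambda\ge1$ such that, almost surely, $s_k\ge\frac12\Lambda^{-2/k}\|G\|_{{\rm KF},r}$ for all $k\ge1$, and
$$\mathbb E\Lambda^{1/2}\le1+3\big(2r\|G\|_F/\|G\|_{{\rm KF},r}\big)^{1/4}.$$

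The proof is in Appendix B.

### 5.2 Main Theorem

**Theorem 5.2 (Convergence under smoothness alone).** Assume (A). Fix an integer $T\ge1$ and run Algorithm 1 with
$$\eta=\sqrt{\frac{2\Delta}{L_rT}},\qquad\theta=L_r\eta=\sqrt{\frac{2\Delta L_r}{T}},$$
and arbitrary $\beta$, $R_0$ and $V_{-1}$.

(i) The algorithm makes at most $T$ updates. Almost surely its last iterate satisfies
$$\|\nabla f(X_{\rm last})\|_{{\rm KF},r}\le\sqrt{\frac{2\Delta L_r}{T}}.$$

(ii) For every integer $q\ge1$, the iterates available after $(q+2)T$ rounds satisfy
$$\mathbb E\min_t\|G_t\|_{{\rm KF},r}\le\bar\Gamma^{1/q}\sqrt{\frac{2\Delta L_r}{T}}.$$

(iii) Suppose also that $\|G_t\|_F\le G_F$ along the run. Then the expected number of rounds needed to reach an iterate with $\|G_t\|_{{\rm KF},r}\le4\theta$ is $O\big(T\log(2+rG_F/\theta)\big)$, whatever $m$ and $n$ are. Under (A′) one may take $G_F=\sqrt{2L_F\Delta}$.

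**Corollary 5.3 (Rate per round).** Given a budget of $N\ge6+\log(n/r)$ rounds, take $q=\lceil\log\bar\Gamma\rceil$ and $T=\lfloor N/(q+2)\rfloor$. Then
$$\mathbb E\min_t\|G_t\|_{{\rm KF},r}\le e\sqrt{\frac{\Delta L_r\,\big(21+\log(n/r)\big)}{N}}.$$

At a fixed rank fraction $r/n$, the rate per round is thus $O(\sqrt{\Delta L_r/N})$.

To obtain an output in finite time, stop once a repair has failed for $k$ rounds. For every $u>0$, the gradient at the stopping point has Ky Fan norm above $e^u\theta$ with probability at most $T\bar\Gamma e^{-uk}$. These statements are proved in Appendix C.

## 6 The Logarithm Is Nearly Necessary

Finding one singular vector is known to need about $\log n$ adaptive rounds (Simchowitz et al., 2018; Kacham and Woodruff, 2023). An optimizer, however, has more freedom. It can descend along a poor direction. It can reuse earlier information. It can also subtract two gradients, cancelling whatever conceals the leading direction. Our model allows all three.

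**Definition 6.1.** A *rank-$r$ sketching method* on $\mathbb R^{n\times n}$ starts at $X_0=0$. In exchange $t=0,1,\dots$ it chooses at most $n^{3/2}$ linear functionals of $(\nabla f(X_0),\dots,\nabla f(X_t))$. It receives their exact values and $f(X_t)$. It then chooses $X_{t+1}$ with $\operatorname{rank}(X_{t+1}-X_t)\le r$. All choices are measurable functions of earlier answers and a random seed.

For $r\le\sqrt n$, a round of Dion, Orth-Dion or Algorithm 1 takes at most three exchanges. Indeed, given the earlier frames, the error-feedback buffer is a known affine function of the past gradients.

**Theorem 6.2 (Round lower bound).** There are absolute constants $c,C>0$ with the following property. Let $\kappa=\Delta L_r/\varepsilon^2\ge C$ and $n\ge(r\kappa)^{20}$. For every rank-$r$ sketching method there is a $C^2$ function $f$ with
$$f(0)-\inf f\le\Delta,\qquad|\nabla^2f(X)[E,E]|\le L_r\|E\|_{(r)}^2\quad\text{for all }X,E,$$
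such that, with probability at least $0.9$,
$$\|\nabla f(X_t)\|_{{\rm KF},r}>\varepsilon\qquad\text{for all }t<c\,\kappa\,\frac{\log n}{\log\log n}.$$

Corollary 5.3 is therefore optimal in this range, up to a factor $\log\log n$ in the number of rounds. In particular, no sketching method attains a dimension-free rate $O(\sqrt{\Delta L_r/N})$ under (A).

**The construction.** We start from the chain function of Carmon et al. (2020), which has $\Theta(\kappa)$ links, and attach a hidden rank-one matrix $S_i$ to link $i$. Each link is read through $J\asymp\log n/\log\log n$ noisy copies of $S_i$, combined by nested clipping functions. The clips expose at most one new copy per exchange. Until all copies are exposed, the gradient depends on $S_i$ only through them, so subtracting gradients cannot isolate $S_i$. An information bound shows that $J$ exchanges are too few to locate $S_i$ from these copies. Each link thus costs $J$ exchanges. The proof is in Appendix D.

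## 7 Stochastic Gradients

Suppose the oracle returns independent unbiased gradient samples with mean squared Frobenius error at most $\sigma^2$. The test in Algorithm 1 is then unreliable, so we repair at every update. We average $B$ samples at $X_t$, run $q$ rounds of (3) on the average from a fresh uniform frame, and set $X_{t+1}=X_t-\eta UV^\top$.

**Theorem 7.1.** Assume (A) and let $\eta=\sqrt{2\Delta/(L_rT)}$. Then
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(X_t)\|_{{\rm KF},r}\le\bar\Gamma^{1/q}\left(\sqrt{\frac{2\Delta L_r}{T}}+\sigma\sqrt{\frac rB}\right).$$
Hence, for $\kappa=\Delta L_r/\varepsilon^2\ge1$, a uniformly chosen iterate has expected gradient norm at most $\varepsilon$ after
$$O\big(\kappa\log(en/r)\big)\text{ rounds}\quad\text{and}\quad O\big(\kappa\,(1+r\sigma^2/\varepsilon^2)\big)\text{ samples}.$$
For $\kappa$ above an absolute constant and $m$ large enough, this sample bound is optimal up to a constant among all first-order methods, including those with unrestricted communication.

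The proof is in Appendix E.

## 8 Analysis and Discussion

Theorem 5.2(i) has the same step size and leading constant as the theorem of Nakamori et al. It needs none of A′, B′, B″, C′, $\rho'<1$ or $\beta=1$. It has no remainder, and it concerns the last iterate. The earlier proof also produces an error term of order $T\eta^2$, which contributes at order $T^{-1/2}$ but is left out of the final constant. We do not rely on that proof.

Algorithm 1 follows the Orth-Dion trajectory exactly until the first failed test, which occurs at some $t\le T$. Suppose Orth-Dion is tracking well there, in the sense that $\langle G_t,D_t\rangle\ge\|G_t\|_{{\rm KF},r}-\xi$. Then $\|G_t\|_{{\rm KF},r}<\theta+\xi$, and no repair has yet been spent.

If (B′) holds throughout the first $N$ rounds, we also recover the earlier rate with every round counted. In that case $\mu=\mathbb E\min_t\|G_t\|_{{\rm KF},r}\ge r\Delta_{\rm gap}$, so Corollary 5.3 gives
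$$\mu\le\frac{\mu^2}{r\Delta_{\rm gap}}\le\frac{e^2\Delta L_r\,(21+\log(n/r))}{r\Delta_{\rm gap}\,N}=O(1/N).$$
This bound mainly reflects that (B′) can hold for only boundedly many rounds.

## 9 Related Work

**Low-rank spectral optimizers.** Kravatskiy et al. (2025) study descent in the duals of Ky Fan norms and relate it to Dion. He et al. (2025) take the polar factor of a Gaussian sketch, which is one round of (3). Their fixed-rank bound retains the approximation error, and their convergent variant may raise the rank to $n$. Choudhury et al. (2026) analyze Muon with inexact polar oracles and heavy-tailed noise. For their randomized power scheme, the gap-free alignment bound is polynomially small in the dimension.

**Safeguarded power iteration.** Warm-started compression comes from PowerSGD (Vogels et al., 2019). Xie et al. (2025) show that it can fail and repair it by periodically resetting the subspace. The idea of a safeguard reset is theirs. Their guarantee is Euclidean and has a term polynomial in $n/r$.

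**Randomized subspace iteration.** Gap-free analyses are classical (Halko et al., 2011; Gu, 2015; Musco and Musco, 2015), as is the use of moment inequalities in them. Inserting the $O(\log n)$ iteration bound of Musco and Musco into (2) already gives $O(\kappa\log n)$ rounds. Lemma 5.1 replaces $n$ by $n/r$, without oversampling and with an explicit moment bound. This is what gives a constant overhead at a fixed rank fraction.

**Lower bounds.** We use the chain of Carmon et al. (2020) and the stochastic bound of Arjevani et al. (2023). Our staggered clips are inspired by the staggered offsets of Nemirovski (1994). Lemma D.2 is a variant of the planted-matrix bound of Kacham and Woodruff (2023), and we prove it by a mutual-information recursion in the manner of Price and Woodruff (2013). The new step is to combine these ingredients in one smooth function so that their costs multiply.

## 10 Conclusion

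A scalar test and a random restart give Orth-Dion the exact rank-$r$ spectral rate per update under smoothness alone. They cost $O(\log(en/r))$ rounds per update to reach that accuracy within a constant factor. In high dimension, no linear sketching method improves on the total by more than a factor $\log\log n$.

**Limitations.** The upper bounds concern modified algorithms, as Proposition 3.1 requires, and their tuning uses $L_r$ and $\Delta$. The constant $\sqrt2$ counts updates and not rounds. The lower bound needs $n$ polynomially large in $r\kappa$ and does not cover nonlinear local operations on gradient shards. The $\log\log n$ gap remains open. We report no experiments.

# Appendix

## A Proof of Proposition 3.1

For almost every $V_{-1}$, its top $r\times r$ block is invertible. We show by induction that

- $X_t=\operatorname{diag}(x_tI,0)$ with $x_t\in\eta\mathbb Z$, so that $x_t\ne1$;
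- $R_t=\operatorname{diag}(0,\rho_tI)$ for a scalar $\rho_t$;
- the columns of $M_tV_{t-1}$ span the first $r$ coordinates.

This holds at $t=0$, where $M_0=\operatorname{diag}(-I,0)$. If it holds at $t$, then
$$G_t=\operatorname{diag}\big((x_t-1)I,\ \tfrac{x_t}2I\big),\qquad U_tU_t^\top=\operatorname{diag}(I,0),\qquad M_t^\top U_t=(x_t-1)U_t.$$
Hence $V_t=\pm U_t$ and $D_t=\pm\operatorname{diag}(I,0)$, which gives the first two claims at $t+1$. The third follows from $M_{t+1}V_t=(x_{t+1}-1)V_t$. Finally, $\|G_t\|_{{\rm KF},r}=r\max\{|x_t-1|,|x_t|/2\}\ge r/3$. ∎

## B Proof of Lemma 5.1

Let $V_0$ be the initial frame, let $U_k,V_k$ be the frames after round $k$, and let $W_k=G^\top U_k$. Then $s_k=\operatorname{tr}(W_k^\top V_k)=\|W_k\|_*$. Write $\sigma_i=\sigma_i(G)$ and $Q=G^\top G$. Let $E_j$ hold the first $j$ right singular vectors of $G$, and define
$$a_j=\det(E_j^\top V_0V_0^\top E_j),\qquad\Gamma=\max_{j\le r}a_j^{-1/(4j)}.$$
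Almost surely $0<a_j\le1$, so $1\le\Gamma<\infty$.

**Step 1 (Volumes are moments).** Fix $j\le\min\{r,\operatorname{rank}G\}$ and put
$$Y=V_0V_0^\top E_j\,(E_j^\top V_0V_0^\top E_j)^{-1/2}.$$
This is a frame inside $\operatorname{col}V_0$, and $\det(E_j^\top Y)^2=a_j$. Let $\mu(p)=\det(Y^\top Q^pY)$. In the basis of right singular vectors, the Cauchy–Binet formula gives
$$\mu(p)=\sum_{|I|=j}\det(Y_I)^2\Big(\prod_{i\in I}\sigma_i^2\Big)^p,\qquad\mu(0)=1,$$
where $Y_I$ consists of the rows indexed by $I$. With $z=\prod_{i\le j}\sigma_i^2$, we get $\mu(p)\ge a_jz^p>0$. By Cauchy–Schwarz, the ratios $\mu(p+1)/\mu(p)$ are nondecreasing in $p$.

**Step 2 (Comparison with the iterates).** By induction, $\operatorname{col}U_k$ contains the $j$-dimensional space $\operatorname{col}(GQ^{k-1}Y)$. Write an orthonormal basis of that space as $U_kO$, where $O\in\mathbb R^{r\times j}$ is a frame. Then
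$$\prod_{i\le j}\sigma_i(W_k)^2\ge\det(O^\top U_k^\top GG^\top U_kO)=\frac{\mu(2k)}{\mu(2k-1)}.\tag{4}$$
Since the ratios are nondecreasing, the right side is at least
$$\mu(2k)^{1/(2k)}\ge a_j^{1/(2k)}z\ge\Gamma^{-2j/k}z.$$
Thus $\prod_{i\le j}\sigma_i(W_k)\ge\prod_{i\le j}(\Gamma^{-1/k}\sigma_i)$ for each such $j$. For nonincreasing nonnegative sequences, domination of all partial products implies domination of all partial sums (Bhatia, 1997, Chapter II). Hence $s_k\ge\Gamma^{-1/k}\|G\|_{{\rm KF},r}$.

**Step 3 (The mean of $\Gamma$).** Let $Z$ be a standard Gaussian $n\times j$ matrix, and let $Z_1$ be its first $r$ rows. The frame $Z(Z^\top Z)^{-1/2}$ is uniform and independent of $Z^\top Z$. So $a_j$ has the law of $\det(Z_1^\top Z_1)/\det(Z^\top Z)$, and this ratio is independent of its denominator. Since $\mathbb E\det(Z^\top Z)\le n^j$, Jensen's inequality gives
$$\mathbb E\det(Z_1^\top Z_1)^{-1/4}=\mathbb Ea_j^{-1/4}\cdot\mathbb E\det(Z^\top Z)^{-1/4}\ge n^{-j/4}\,\mathbb Ea_j^{-1/4}.$$
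By Gram–Schmidt, $\det(Z_1^\top Z_1)$ is a product of independent variables $\chi^2_r,\dots,\chi^2_{r-j+1}$. Convexity of $x^{-1/4}$ gives
$$\mathbb E(\chi_l^2)^{-1/4}\le l^{-1/4}\,\mathbb E(\chi_1^2)^{-1/4}\le(9/l)^{1/4},$$
because $\mathbb E(\chi^2_1)^{-1/4}=1.720\ldots<\sqrt3$. Also $\prod_{i<j}(r-i)\ge(r!)^{j/r}\ge(r/e)^j$. Therefore
$$\mathbb Ea_j^{-1/4}\le(9en/r)^{j/4}\le(25n/r)^{j/4}.$$
Put $\lambda=2(25n/r)^{1/4}$. Then
$$\Gamma/\lambda=\max_j\big(a_j^{-1/4}\lambda^{-j}\big)^{1/j}\le1+\sum_ja_j^{-1/4}\lambda^{-j}.$$
The right side has mean at most $1+\sum_{j\ge1}2^{-j}=2$. So $\mathbb E\Gamma\le2\lambda\le\bar\Gamma$, which proves (a).

**Step 4 (Dimension-free form).** Put $w=\|G\|_{{\rm KF},r}/(2r)$ and $\Lambda=\max\{1,\ \Gamma(\|GV_0\|_F/w)^{1/2}\}$. The indices $j\le r$ with $\sigma_j\ge w$ carry at least half of $\|G\|_{{\rm KF},r}$. For these $j$ we have $z\ge w^{2j}$ and $\mu(1)\le\|GV_0\|_F^{2j}$. The right side of (4) is therefore at least
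$$\Big(\frac{\mu(2k)}{\mu(1)}\Big)^{\frac1{2k-1}}\ge z\Big(\frac{a_jz}{\mu(1)}\Big)^{\frac1{2k-1}}\ge z\,\Lambda^{-\frac{4j}{2k-1}}\ge z\,\Lambda^{-4j/k}.$$
Passing from products to sums gives $s_k\ge\frac12\Lambda^{-2/k}\|G\|_{{\rm KF},r}$. Finally, $\mathbb E\|GV_0\|_F^2=\frac rn\|G\|_F^2$, so Cauchy–Schwarz and Jensen's inequality give
$$\mathbb E\Lambda^{1/2}\le1+\bar\Gamma^{1/2}(r/n)^{1/8}(\|G\|_F/w)^{1/4}=1+3(\|G\|_F/w)^{1/4}.\qquad∎$$

## C Proof of Theorem 5.2 and Corollary 5.3

Imagine that a fresh frame is drawn at every iterate, whether or not it is used. Let $\Gamma_t$ and $\Lambda_t$ be the variables of Lemma 5.1 for $G_t$ and that frame. Set $\Gamma_t=1$ if $X_t$ is never produced. Conditioning on the past gives $\mathbb E\Gamma_t\le\bar\Gamma$. Write $g_t=\|G_t\|_{{\rm KF},r}$, and let $k_t$ be the number of repair rounds at $X_t$.

**Step 1 (Updates).** By (2), each update lowers $f$ by at least $\eta\theta-L_r\eta^2/2=\Delta/T$. So there are at most $T$ updates. If $g_t>\theta$, Lemma 5.1(a) gives
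$$k_t\le1+\frac{\log\Gamma_t}{\log(g_t/\theta)}<\infty\quad\text{almost surely}.\tag{5}$$
Such an $X_t$ is not the last iterate, and in particular $t<T$. This proves (i).

**Step 2 (Rounds).** Let $X_0,\dots,X_p$ be the iterates available after $(q+2)T$ rounds, and let $g_*=\min_{t\le p}g_t$. Suppose $g_*>\theta$. Then $p<T$, and $X_{p+1}$ appears only in a later round. By (5),
$$(q+2)T<\sum_{t\le p}(1+k_t)\le2T+\frac{\sum_{t<T}\log\Gamma_t}{\log(g_*/\theta)}.$$
Rearranging and applying the AM–GM inequality,
$$g_*\le\theta\Big(\prod_{t<T}\Gamma_t\Big)^{1/(qT)}\le\theta\Big(\frac1T\sum_{t<T}\Gamma_t\Big)^{1/q}.$$
This also holds when $g_*\le\theta$, since $\Gamma_t\ge1$. Concavity of $x^{1/q}$ gives (ii).

**Step 3 (Bounded gradients).** If $g_t>4\theta$, Lemma 5.1(b) gives $k_t\le1+2\log_2\Lambda_t$. By Jensen's inequality, the mean of $1+k_t$ given the past is then at most
$$2+4\log_2\big(1+3(rG_F/\theta)^{1/4}\big).$$
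Summing over $t<T$ gives the bound in (iii). Under (A′), $\|G_t\|_F^2\le2L_F(f(X_t)-\inf f)\le2L_F\Delta$, because $f(X_t)$ decreases.

**Step 4 (Corollary and stopping rule).** With $q=\lceil\log\bar\Gamma\rceil$ we have $\bar\Gamma^{1/q}\le e$ and $4(q+2)\le21+\log(n/r)$. Also $N\ge q+2$, so $T\ge N/(2(q+2))$. Substituting in (ii) proves Corollary 5.3.

A repair with $g_t>e^u\theta$ can fail for $k$ rounds only if $\Gamma_t>e^{uk}$. Markov's inequality and a union bound over $t<T$ give the stated stopping guarantee. ∎

## D Proof of Theorem 6.2

All implied constants are absolute. The hypotheses let us take $n$ larger than any fixed constant. Let $K$ be an integer with $1\le K\le\kappa$, to be fixed in D.5, and put
$$J=\Big\lfloor\frac{\log n}{100\log\log n}\Big\rfloor,\qquad\gamma=\frac1{50J},\qquad d=\Big\lfloor\frac n{rK}\Big\rfloor,\qquad b=\lfloor n^{3/2}\rfloor.$$
Note that $rK\le n^{1/20}$ and $d\ge n/(2rK)$.

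### D.1 The Chain and the Clips

We use the smooth function $F:\mathbb R^K\to\mathbb R$ of Carmon et al. (2020):
$$F(x)=-\Psi(1)\Phi(x_1)+\sum_{i=2}^K\big[\Psi(-x_{i-1})\Phi(-x_i)-\Psi(x_{i-1})\Phi(x_i)\big].$$
Here $\Psi(u)=0$ for $u\le\frac12$, $\Psi(u)=\exp(1-(2u-1)^{-2})$ otherwise, and $\Phi(u)=\sqrt e\int_{-\infty}^ue^{-v^2/2}\,dv$. The following facts come from the formula and their Lemmas 1–3 (see also Arjevani et al., 2023, Lemma 2).

- **(F1)** $|F|\le12K$, $\|\nabla F\|_\infty\le23$ and $\|\nabla^2F\|_{\rm op}=O(1)$.
- **(F2)** If $|x_K|<1$, then some $i$ has $|x_i|<1$ and $|\partial_iF(x)|>1$.
- **(F3)** If $|x_k|<\frac12$ for all $k\ge i$, then $F(x)=F(x_1,\dots,x_i,0,\dots,0)$.

For $2\le j\le J+1$, choose an odd $C^2$ function $c_j$ with
$$c_j(u)=u\ \text{ for }|u|\le4j\gamma,\qquad|c_j|\le(4j+1)\gamma,\qquad0\le c_j'\le1,\qquad|c_j''|\le2/\gamma.$$
For example, let $c_j'$ fall from $1$ to $0$ along a cubic over an interval of length $\gamma$. For $y\in\mathbb R^{J+1}$ define
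$$H_1=y_1,\qquad H_j=y_j+c_j(H_{j-1}-y_j),\qquad H=H_{J+1}.$$
Thus $H_j$ depends only on $y_1,\dots,y_j$.

**Lemma D.1.**

(a) $|H-y_{J+1}|<1/5$, and $\nabla H$ is a probability vector.

(b) If $|w_l-w_{J+1}|\le\omega$ for all $l$, then $|\nabla^2H[w,w]|\le8J\omega^2/\gamma$.

(c) If $|y_l|<\gamma$ for all $l\ge j$, then $H=H_j$.

*Proof.* For all $j$ we have $|H_j-y_j|\le(4j+1)\gamma\le9/50$. Also $\nabla H_j=(1-c_j')e_j+c_j'\nabla H_{j-1}$. This gives (a).

For (b), differentiate twice along $w$:
$$H_j''=c_j''\cdot(H_{j-1}'-w_j)^2+c_j'\,H_{j-1}''.$$
Since $H_{j-1}'$ is an average of the $w_l$, we have $|H_{j-1}'-w_j|\le2\omega$. Each of the $J$ levels therefore adds at most $8\omega^2/\gamma$.

For (c), let $j\le l\le J$. Then $|H_l-y_{l+1}|<(4l+3)\gamma$, which is in the range where $c_{l+1}$ is the identity. So $H_{l+1}=H_l$. ∎

### D.2 The Random Function

Draw the following objects independently. For $i\le K$, let $S_i=s_is_i^\top$ with $s_i$ uniform on the unit sphere of $\mathbb R^d$. For $i\le K$ and $l\le J$, let $Z_{il}\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,\gamma^2/d)$ entries. Put
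$$A_{il}=S_i+Z_{il}\quad(l\le J),\qquad A_{i,J+1}=S_i.$$
For $Y\in\mathbb R^{Kd\times Kd}$ with diagonal blocks $Y^{(1)},\dots,Y^{(K)}$, define
$$y_{il}=\langle A_{il},Y^{(i)}\rangle,\qquad x_i=H(y_{i1},\dots,y_{i,J+1}),$$
$$g(Y)=\chi(\|Y\|_F/\varrho)\,F(x_1,\dots,x_K)+\tfrac18\|Y\|_F^2.$$
Here $\chi$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The radius is $\varrho=C_0rK\sqrt J$, for a large constant $C_0\ge1$.

Let $\mathcal E$ be the event that $\|Z_{il}\|_{\rm op}\le3\gamma$ for all $i,l$. The standard Gaussian operator norm bound gives $\Pr(\mathcal E^c)\le KJe^{-d/2}=o(1)$. On $\mathcal E$, the function $g$ has three properties.

**(G1)** $g(0)-\inf g\le24K$. This follows from (F1).

**(G2)** $|\nabla^2g(Y)[E,E]|\le\ell\|E\|_*^2$ for all $Y,E$, with an absolute constant $\ell\ge1$.

To see this, apply Lemma D.1 with $\omega=3\gamma\|E^{(i)}\|_*$. Viewing $x_i$ as a function of its block, we get
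$$\|\nabla x_i-S_i\|_{\rm op}\le3\gamma\le0.06,\qquad|\nabla^2x_i[E,E]|\le72J\gamma\|E^{(i)}\|_*^2\le2\|E^{(i)}\|_*^2.\tag{6}$$
We also have $\sum_i\|E^{(i)}\|_*\le\|E\|_*$. By (F1) and the chain rule, the second derivative of $F\circ x$ along $E$ is $O(\|E\|_*^2)$, and its block-diagonal gradient has operator norm $O(1)$. The first two derivatives of the cutoff along $E$ are $O(\|E\|_F/\varrho)$ and $O(\|E\|_F^2/\varrho^2)$. Since $|F|\le12K\le12\varrho$ and $\|E\|_F\le\|E\|_*$, the product rule gives (G2). It also gives
$$\|\nabla g(Y)-Y/4\|_{\rm op}=O(1).\tag{7}$$

**(G3)** Suppose $\operatorname{rank}Y\le r^2KJ$, and either $\|Y\|_F>\varrho$ or $|x_K|<1$. Then $\|\nabla g(Y)\|_{\rm op}>\frac12$.

If $\|Y\|_F>\varrho$, then $\|Y\|_{\rm op}\ge\varrho/\sqrt{r^2KJ}\ge C_0$, and (7) suffices for large $C_0$. Otherwise $\chi=1$ and $\chi'=0$ at $Y$. Take $i$ from (F2). Lemma D.1(a) gives $|\langle S_i,Y^{(i)}\rangle|<1.2$, so by (6),
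$$|\langle(\nabla g)^{(i)},S_i\rangle|\ge0.94-\tfrac{1.2}4>\tfrac12.$$
Since $\|S_i\|_*=1$, (G3) follows.

### D.3 Adaptive Measurements of One Link

**Lemma D.2.** Let $S=ss^\top$ and $A_l=S+Z_l$, $l\le J$, be distributed as above. Suppose an algorithm takes $k\ge0$ adaptive batches of at most $b$ linear measurements of $(A_1,\dots,A_J)$, and outputs $Y$ with $\|Y\|_F\le1$. Then, for an absolute constant $C_1\ge1$,
$$\mathbb E\langle S,Y\rangle^2\le(C_1J/\gamma^2)^{k+1}\,b/d^2.$$

*Proof.* We may fix the algorithm's seed. Let $\mathbf S=(S,\dots,S)/\sqrt J$, a unit vector in $\mathbb R^{Jd^2}$.

**Step 1 (A fixed subspace).** Let $P$ project onto a fixed subspace of dimension at most $b$, and put $\phi(s)=\|P\mathbf S\|$. For any $d\times d$ matrix $M$,
$$\mathbb E\langle M,S\rangle^2=\frac{(\operatorname{tr}M)^2+2\|(M+M^\top)/2\|_F^2}{d(d+2)}.$$
Apply this to $M=\sum_lM_l/\sqrt J$, as $(M_1,\dots,M_J)$ runs over an orthonormal basis of the subspace. Each such $M$ has $\|M\|_F\le1$. By Bessel's inequality for the vector $(I,\dots,I)/\sqrt J$, the squared traces sum to at most $d$. Hence $\mathbb E\phi^2\le(d+2b)/d^2\le3b/d^2$.

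The function $\phi$ is $2$-Lipschitz. Concentration on the sphere (Vershynin, 2018, Theorem 5.1.4) gives an absolute $c_0\in(0,\frac16]$ with $\mathbb E\exp(2c_0d(\phi-\mathbb E\phi)^2)\le2$. Using $\phi^2\le2(\mathbb E\phi)^2+2(\phi-\mathbb E\phi)^2$, we obtain
$$\log\mathbb E\,e^{c_0d\phi^2}\le\log2+6c_0b/d\le2b/d.$$

**Step 2 (An adaptive subspace).** Let $I_k$ be the mutual information between $s$ and the answers to the first $k$ batches. Let $P$ have rank at most $b$ and be chosen from these answers. The Donsker–Varadhan inequality states that $\mathbb E_\nu\psi\le{\rm KL}(\nu\|\pi)+\log\mathbb E_\pi e^\psi$. Apply it to the posterior $\nu$ and the prior $\pi$ of $s$, and average over the answers:
$$c_0d\,\mathbb E\|P\mathbf S\|^2\le I_k+2b/d.\tag{8}$$

**Step 3 (Information growth).** We may assume that the measurements in each batch are orthonormal and orthogonal to all earlier ones. Let $P$ project onto the span of batch $k+1$. Given $s$ and the earlier answers, the new answers are Gaussian on that span, with mean $\sqrt J\,P\mathbf S$ and covariance $(\gamma^2/d)I$. Their conditional mutual information with $s$ is at most their mean KL divergence from the centered Gaussian with this covariance. By (8),
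$$I_{k+1}-I_k\le\frac{Jd}{2\gamma^2}\,\mathbb E\|P\mathbf S\|^2\le\frac J{2c_0\gamma^2}\,(I_k+2b/d).$$
Since $I_0=0$, we get $I_k+2b/d\le(1+J/(2c_0\gamma^2))^k\cdot2b/d$. Finally, apply (8) to the span of $(Y,\dots,Y)$, for which $\|P\mathbf S\|\ge|\langle S,Y\rangle|$. ∎

### D.4 Each Link Takes $J$ Exchanges

Consider a method that queries $g$ at points $Y_t$ and receives $g(Y_t)$ and $b$ linear functionals of the gradients so far. Index the exchanges $0\le t<KJ$ by pairs $(i,j)$, where $t=(i-1)J+j-1$ and $1\le j\le J$.

Call $Y$ *quiet at time $t$* if either $\|Y\|_F\ge2\varrho$, or $|y_{kl}|<\gamma$ for all $(k,l)\ge(i,j)$ in lexicographic order, including $l=J+1$.

**Lemma D.3.** With probability $1-o(1)$ as $n\to\infty$, uniformly over methods, $Y_t$ is quiet at time $t$ for all $t<KJ$.

*Proof.* **Step 1 (A surrogate oracle).** Define $g_t$ like $g$, with $F$ evaluated at
$$\big(x_1,\dots,x_{i-1},\ H_j(y_{i1},\dots,y_{ij}),\ 0,\dots,0\big).$$
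We claim that $g$ and $g_t$ have the same value and gradient at a quiet point. If $\|Y\|_F\ge2\varrho$, this holds because $\chi=\chi'=0$. Otherwise, Lemma D.1 gives $x_i=H_j$ and $|x_k|<\gamma+\frac15<\frac12$ for all $k\ge i$. These relations persist in a neighborhood of $Y$, so (F3) proves the claim.

Now run the method using $g_t(Y_t)$ and $\nabla g_t(Y_t)$ as the value and gradient recorded at time $t$. If all iterates of this surrogate run are quiet, then by induction it coincides with the true run. It therefore suffices to analyze the surrogate run.

**Step 2 (Unexposed noise).** In the surrogate run, $Y_t$ is a function of the seed, the data of links $k<i$, and $A_{i1},\dots,A_{i,j-1}$. It is thus independent of each $Z_{kl}$ with $(k,l)\ge(i,j)$. By Chebyshev's inequality,
$$\Pr\big(|\langle Z_{kl},Y_t^{(k)}\rangle|\ge\gamma/2,\ \|Y_t\|_F<2\varrho\big)\le16\varrho^2/d=O\big((rK)^3J/n\big).\tag{9}$$

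**Step 3 (Hidden spikes).** Condition on the seed and the data of links $k<i$. This fixes all exchanges before $(i,1)$. Each exchange $t'=(i,j')$ can then be simulated with two batches of measurements of $(A_{i1},\dots,A_{iJ})$.

The first batch reads $y_{i1},\dots,y_{ij'}$ at $Y_{t'}$. This determines $g_{t'}(Y_{t'})$. It also makes $\nabla g_{t'}(Y_{t'})$ a known affine function of $(A_{i1},\dots,A_{iJ})$, as all earlier recorded gradients already are. The second batch reads the requested functionals.

So $Y_t$ is computed from at most $2J$ batches on link $i$. It is independent of the links $k>i$, which corresponds to zero batches. By our choice of $J$, we have $(C_1J/\gamma^2)^{2J+1}\le n^{1/10}$ for large $n$. Apply Lemma D.2 to $Y_t^{(k)}/(2\varrho)$, replaced by $0$ when $\|Y_t\|_F\ge2\varrho$. For every $k\ge i$, Markov's inequality gives
$$\Pr\big(|\langle S_k,Y_t^{(k)}\rangle|\ge\gamma/2,\ \|Y_t\|_F<2\varrho\big)\le\frac{16\varrho^2n^{1/10}b}{\gamma^2d^2}=O\big((rK)^4J^3n^{-2/5}\big).\tag{10}$$

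**Step 4 (Union bound).** Over all $t<KJ$, there are at most $K^2J^2$ events of type (9) and $K^2J$ events of type (10). If none occurs, all iterates are quiet. Since $rK\le n^{1/20}$, their total probability is $O(J^4n^{-1/10})=o(1)$. ∎

### D.5 Lifting to Rank $r$

For $X\in\mathbb R^{n\times n}$, let $\Pi(X)$ be the average of its first $r$ diagonal blocks of size $Kd$. Set
$$K=\Big\lfloor\frac\kappa{96\ell}\Big\rfloor,\qquad a=\frac{4\ell\varepsilon^2}{L_r},\qquad\lambda=\frac{2\ell\varepsilon}{L_r},\qquad f(X)=a\,g\big(\Pi(X)/\lambda\big).$$
Taking $C\ge96\ell$ ensures that $K\ge1$ and $K=\Omega(\kappa)$.

On $\mathcal E$, (G1) gives $f(0)-\inf f\le24Ka\le\Delta$. Since $\|\Pi(E)\|_*\le\|E\|_*/r\le\|E\|_{(r)}$, (G2) gives the curvature bound with constant $a\ell/\lambda^2=L_r$. With $Y=\Pi(X)/\lambda$, the gradient $\nabla f(X)$ equals $\frac{2\varepsilon}r\,I_r\otimes\nabla g(Y)$, padded with zeros. Therefore
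$$\|\nabla f(X)\|_{{\rm KF},r}=2\varepsilon\,\|\nabla g(Y)\|_{\rm op}.$$

A sketching method for $f$ thus induces a method for $g$ as in D.4, with $\operatorname{rank}Y_t\le r\operatorname{rank}X_t\le r^2t$. A quiet iterate has $\|Y_t\|_F\ge2\varrho$ or $|x_K|<1$. By (G3) and Lemma D.3, with probability $1-o(1)$ the event $\mathcal E$ holds and $\|\nabla f(X_t)\|_{{\rm KF},r}>\varepsilon$ for all $t<KJ$.

By averaging, some fixed instance in $\mathcal E$ has this property with probability at least $0.9$ over the method's seed. Finally, $KJ=\Omega(\kappa\log n/\log\log n)$. ∎

## E Proof of Theorem 7.1

**Step 1 (Upper bound).** Let $\hat G_t$ be the batch average and $D_t$ the resulting direction. Lemma 5.1(a) and convexity of $x^{-1/q}$ give
$$\mathbb E\big[\langle\hat G_t,D_t\rangle\mid X_t,\hat G_t\big]\ge\bar\Gamma^{-1/q}\|\hat G_t\|_{{\rm KF},r}.$$
The norm is convex and $\hat G_t$ is unbiased. Also $|\langle G_t-\hat G_t,D_t\rangle|\le\sqrt r\,\|G_t-\hat G_t\|_F$. Hence
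$$\mathbb E\langle G_t,D_t\rangle\ge\bar\Gamma^{-1/q}\,\mathbb E\|G_t\|_{{\rm KF},r}-\sigma\sqrt{r/B}.$$
Summing (2) gives
$$\frac1T\sum_{t<T}\mathbb E\langle G_t,D_t\rangle\le\frac\Delta{\eta T}+\frac{L_r\eta}2=\sqrt{\frac{2\Delta L_r}T},$$
and the stated inequality follows. For the complexity bounds, take $q=\lceil\log\bar\Gamma\rceil$, $T=\lceil8e^2\kappa\rceil$ and $B=1+\lfloor4e^2r\sigma^2/\varepsilon^2\rfloor$.

**Step 2 (Optimality).** Arjevani et al. (2023) prove the following for $\Delta L/\varepsilon^2$ above an absolute constant and $d$ large enough. Consider $L$-smooth functions $h:\mathbb R^d\to\mathbb R$ with initial suboptimality at most $\Delta$, and unbiased gradient oracles of variance at most $v^2$. In the worst case, any randomized algorithm needs $\Omega(\Delta L\varepsilon^{-2}(1+v^2\varepsilon^{-2}))$ samples to output $x$ with $\mathbb E\|\nabla h(x)\|_2\le\varepsilon$.

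For $X\in\mathbb R^{rd\times r}$, let $\bar x(X)$ be the average over $k\le r$ of the $k$-th length-$d$ block of column $k$. Put $f(X)=h(\bar x(X))$, ignoring any further rows and columns. Since $\|\bar x(E)\|_2\le\|E\|_{\rm op}$, (A) holds with $L_r=L$. The gradient is $\frac1rI_r\otimes\nabla h$, whose Ky Fan norm is $\|\nabla h\|_2$. Lifting the oracle in the same way gives variance $\sigma^2=v^2/r$. Any algorithm for $f$ is therefore an algorithm for $h$, and it needs $\Omega(\kappa(1+r\sigma^2/\varepsilon^2))$ samples. ∎
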